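# Forward-Backward Matrix Completion Can Fail to Converge for Smooth Concave Penalties C²-Close to the Logarithm

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Lazzaro proved that Forward-Backward splitting for matrix completion converges when the singular values are penalized by a logarithm and the backward step is convex. The proof uses analyticity. We determine how far this assumption can be relaxed, for any constant step size smaller than one.

In every non-quasianalytic Denjoy–Carleman class, and arbitrarily close to the logarithm in the $C^2$ norm, we construct an increasing, strictly concave penalty whose backward step is strictly convex and whose iterates are bounded but do not converge. This happens on a specially constructed, well-conditioned problem of rank six, for the standard starting matrix and for all matrices near it. With rank $5d+1$, the set of accumulation points can be a copy of any nonempty compact connected subset of $\mathbb R^d$. Together with known o-minimality theorems, this shows that a Denjoy–Carleman class of penalties guarantees the convergence of bounded iterates if and only if it is quasianalytic.

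KEY WORDS: Matrix Completion, Forward-Backward Splitting, Concave Penalty, Kurdyka–Łojasiewicz Property, Quasianalytic Class, Counterexample.

## 1. INTRODUCTION

Matrix completion seeks a low-rank matrix $M$ whose entries are known only on an index set $\Omega$. Let $\mathcal P_\Omega$ keep the entries in $\Omega$ and set the others to zero, and let $\mathcal M_r$ be the set of matrices of rank at most $r$. A standard nonconvex model is

$$\min_{X\in\mathcal M_r}\Big\{F(X)=\tfrac12\|\mathcal P_\Omega(X-M)\|_F^2+\lambda\sum_i\phi(\sigma_i(X))\Big\},\tag{1}$$

where $\phi$ is increasing and concave. Lazzaro [1] applies Forward-Backward (FB) splitting to (1), with step $1/\mu<1$ and with

$$\phi(x)=\tfrac1a\log(1+ax),\tag{2}$$

where $a$ is small enough for the backward step to be convex. The main result, [1, Theorem 4.1], is that the whole sequence of iterates converges to a critical point.

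Most hypotheses of that theorem concern the shape of the penalty. The exception is analyticity, which supplies the Kurdyka–Łojasiewicz (KL) property. One might expect this hypothesis to be removable, because (1) is very rigid: apart from one concave function of one variable, all its ingredients are semialgebraic. We show that it can be weakened to quasianalyticity and, on the Denjoy–Carleman scale, no further.

### 1.1. Existing results

For convex problems that have a minimizer, FB iterates converge without any KL assumption [2]. For general concave penalties, the analyses of singular value thresholding in [3–5] establish stationarity of accumulation points. Convergence of the whole sequence follows from the KL property [6], which holds for functions definable in an o-minimal structure [7]. Quasianalytic Denjoy–Carleman classes generate such structures [8].

In the other direction, gradient trajectories of $C^\infty$ functions can spiral towards a circle [9, 10]. In these examples the objective is a freely designed function of two variables. Bolte and Pauwels [11] construct smooth convex functions on which several other methods fail, and Tao [12] gives nonconvergent sequences for splitting methods with variable smoothing. Closest in spirit to our work are the nonconvergent solutions of semilinear heat equations in [13, 14]. There, too, the system must have a prescribed form, although the nonlinearity may depend on both the position and the unknown. We know of no earlier example for least squares with a concave scalar penalty, in either the matrix or the vector setting.

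### 1.2. Contribution and paper organization

Our main result, Theorem 4.1, shows that smooth penalties with nonconvergent iterates exist $C^2$-arbitrarily close to (2), for every $\lambda>0$, $\mu>1$ and $0<a\le\mu/\lambda$. They can be taken in any non-quasianalytic Denjoy–Carleman class. The failure persists when the starting matrix is perturbed, and the limit set can be prescribed up to homeomorphism. The data $(M,\Omega)$ are constructed for the purpose and depend on the required closeness. Theorem 4.2 gives the resulting dichotomy, whose positive half is a consequence of [6–8].

The mechanism is as follows. We build an attracting manifold of fixed points, with coordinates $(u,w_1,\dots,w_d)$. On it, $d+1$ singular values are, after shifts and scaling,

$$u,\quad uw_1,\quad\dots,\quad uw_d.$$

These numbers can all decrease to zero while $w$ keeps moving. A decreasing singular value visits each point only once. A fixed perturbation of $\phi$ can therefore act on it as a time-dependent control, and we use these controls to steer $w$. The general idea of placing the desired dynamics on an invariant manifold is used in [13, 14], and the limit map that we use to follow the manifold was studied by Falconer [15].

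Section 2 recalls the algorithm and the smoothness classes. Section 3 constructs the completion problem. Section 4 constructs the penalty and proves the main results, and Section 5 concludes. Three proofs are given in the appendices.

## 2. THE FORWARD-BACKWARD SCHEME WITH A SMOOTH CONCAVE PENALTY

Throughout, $\lambda>0$ and $\mu>1$ are fixed, and $t=1/\mu$.

**Definition 2.1.** A function $\phi$, of class $C^\infty$ on an open interval containing $[0,\infty)$, is *admissible* if $\phi(0)=0$ and $g=\lambda\phi'$ satisfies

$$g>0\ \text{ on }[0,\infty),\qquad -\mu<g'<0\ \text{ on }(0,\infty).\tag{3}$$

The logarithm (2) is admissible for $0<a\le\mu/\lambda$. We usually specify a penalty through $g$.

**Algorithm 1 (FBMC [1]).** Given $X_0$, by default $X_0=\mathcal P_\Omega(M)$, perform for $k=1,2,\dots$

- *Forward step:* $Z_k=X_{k-1}-t\,\mathcal P_\Omega(X_{k-1}-M)$.
- *Backward step:* $X_k\in\arg\min_{X\in\mathcal M_r}\big\{\frac\mu2\|X-Z_k\|_F^2+\lambda\sum_i\phi(\sigma_i(X))\big\}$.

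By (3), the scalar backward problem is strictly convex. Its solution is the continuous odd threshold function $\theta$ given by

$$\theta(\zeta)=0\quad(0\le\zeta\le tg(0)),\qquad \theta(x+tg(x))=x\quad(x\ge0).\tag{4}$$

Let $\Theta(Z)$ be obtained by applying $\theta$ to the singular values of $Z$. As in [1, Theorem 3.1], von Neumann's trace inequality and its equality case show that $\Theta(Z_k)$ is the unique solution of the backward problem without the rank bound. Whenever it has rank at most $r$, the algorithm is therefore the iteration of the continuous map

$$T(X)=\Theta\big(X-t\,\mathcal P_\Omega(X-M)\big).$$

We write $\omega(X_0)$ for the set of accumulation points of the iterates. Sufficient decrease gives $X_k-X_{k-1}\to0$ [1, Proposition 4.1]. Hence $\omega(X_0)$ is nonempty, compact and connected whenever the sequence is bounded.

### 2.1. Smoothness classes

Let $m_0=1$, and let the sequence $m_k/k!$ be nondecreasing and logarithmically convex. The associated *Denjoy–Carleman class* $\mathcal C$ consists of the smooth functions $\psi$ such that, on each compact subinterval of their domain, $|\psi^{(k)}|\le C^{k+1}m_k$ for some $C$ and all $k$. It contains the analytic functions. It is closed under sums, products, antiderivatives and affine changes of variable.

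The class is *quasianalytic* if $\sum_k m_{k-1}/m_k=\infty$. The Gevrey classes, with $m_k=(k!)^s$ and $s>1$, are not quasianalytic. The class with $m_k=k!\prod_{j=1}^k\log^s(j+e)$, $s\ge0$, is quasianalytic exactly when $s\le1$.

Put $\|\psi\|_{\mathcal C}=\sup_k\|\psi^{(k)}\|_\infty/m_k$.

**Lemma 2.1.** *If $\mathcal C$ is not quasianalytic, then for every $\tau>0$ there is a function $\Phi\ge0$, supported in $[0,\tau]$, with $\int\Phi=1$ and $\|\Phi\|_{\mathcal C}<\infty$.*

*Proof.* Let $a_0\ge a_1\ge\dots>0$ be summable. By [16, Theorem 1.3.5], there is a smooth probability density supported in $[0,\sum a_k]$ with $|\Phi^{(k)}|\le2^k/(a_0\cdots a_k)$. Take $a_k=\min\{a_0,2m_{k-1}/m_k\}$ for $k\ge1$. Then $\sum a_k\to0$ as $a_0\to0$. Since $a_k=2m_{k-1}/m_k$ for all large $k$, the norm is finite. □

Convolving indicator functions with $\Phi$ gives cutoff functions in $\mathcal C$.

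## 3. A COMPLETION PROBLEM WITH AN ATTRACTING MANIFOLD OF FIXED POINTS

Fix a non-quasianalytic class $\mathcal C$, an analytic admissible penalty $\phi_0$ and an integer $d\ge1$. Put $g_0=\lambda\phi_0'$ and $N=5d+1$. The symbol $\mathbf 1$ denotes a vector of ones.

### 3.1. A model function

By Young's inequality,

$$D(p,q)=\tfrac13|p|^3+\tfrac23|q|^{3/2}-pq\ge0,$$

with equality exactly when $q=p|p|$. Near a zero with $p\ne0$ the function $D$ is analytic, and its Hessian form at that zero is $(dq-2|p|\,dp)^2/(2|p|)$.

Let $z=(z_0,\dots,z_{N-1})$ list first the variables $y_0,\dots,y_d$, and then $p_i^\pm,q_i^\pm$ for $1\le i\le d$. For positive integers $\alpha_i^\pm,\beta_i$, define

$$E(z)=\sum_{i=1}^d\Big[\alpha_i^+D(p_i^+,q_i^+)+\alpha_i^-D(p_i^-,q_i^-)+\tfrac12(p_i^++p_i^--y_0)^2+\tfrac{\beta_i}2(q_i^++q_i^--2y_i)^2\Big].$$

Then $E(z)=\frac12z^TJz+\sum_jE_j(z_j)$, where $J$ is a symmetric integer matrix with zero diagonal. The rows of $J$ belonging to $y_0,y_i,p_i^\pm,q_i^\pm$ have sums

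$$-2d,\qquad-4\beta_i,\qquad-\alpha_i^\pm,\qquad-\alpha_i^\pm-\beta_i.$$

These are distinct affine functions of the weights. We fix the weights so that the entries of $J\mathbf1$ are distinct.

For $(u,w)$ near $[0,1]\times[1,2]^d$, the function $E$ vanishes at the point $z(u,w)$ given by

$$y_0=u,\qquad y_i=uw_i,\qquad p_i^\pm=\tfrac u2\pm w_i,\qquad q_i^\pm=\pm(p_i^\pm)^2.\tag{5}$$

At this point $\nabla E=0$, and the Hessian is a positive combination of the squares of $4d$ independent linear forms. Thus $\nabla^2E$ is positive semidefinite, and its kernel is the $(d+1)$-dimensional tangent space of the manifold (5).

Let $B^0(u,w)$ be the Gram matrix of the gradients of $y_0,\dots,y_d$ on this manifold, for the metric induced by $\mathbb R^N$. At $u=0$ we have $dy_i=w_i\,dy_0$ and $dy_0\ne0$. We can therefore choose $\bar u\in(0,1]$ so that all entries of $B^0$ are positive on

$$\Pi=[0,\bar u]\times[1,2]^d.$$

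Choose compactly supported functions $\psi_j\in\mathcal C$ that equal $E_j'$ near $z_j(\Pi)$. Fix a small bounded open neighborhood $\Pi'$ of $\Pi$ such that $\psi_j$ is analytic and equals $E_j'$ near every point of $z_j(\Pi')$. Finally, put $w^0=\frac32\mathbf1$ and $z^*=z(\bar u/3,w^0)$.

### 3.2. Choice of the parameters and of an intermediate penalty

The function $\kappa(c)=1-(1-t)g_0(c)/c$ is continuous and strictly increasing on $(0,\infty)$, with limits $-\infty$ and $1$. Since $g_0$ is positive and decreasing, $\limsup_{c\to\infty}g_0'(c)=0$. Hence $\kappa(c)+g_0'(c)$ changes sign on some compact subinterval of $(0,\infty)$.

In that interval, choose $c$ so that $\kappa=\kappa(c)$ is a dyadic rational and $\gamma=\kappa+g_0'(c)$ is positive. We may take $\gamma$ as small as we wish. Then

$$0<\kappa<1,\qquad(1-\kappa)c=(1-t)g_0(c).\tag{6}$$

Next let $h>0$ be a sufficiently small dyadic rational. In this section, constants in $O(\cdot)$ may depend on all previous choices, but not on $h$ or on the order of the matrices. Set

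$$Q=\kappa I+hJ,\qquad\xi=\frac{c\,J\mathbf1}{1-\kappa-(1-t)g_0'(c)},\qquad\bar x=c\mathbf1+h\xi,$$

$$x^*=\bar x+h^2z^*,\qquad b=\frac{(I-tQ)x^*}{1-t}.\tag{7}$$

We have $(1-t)(b-Q\bar x)=(I-Q)\bar x+O(h^2)$. Expanding to first order, and using (6) and the definition of $\xi$, gives

$$(b-Q\bar x)_j=g_0(\bar x_j)+O(h^2).\tag{8}$$

The entries of $\xi$ are distinct. Let $\ell=\frac13\min_{i\ne j}|\xi_i-\xi_j|$. Let $\Psi\in\mathcal C$ be a fixed cutoff with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Define

$$\hat g_j(x)=(b-Q\bar x)_j-\kappa(x-\bar x_j)+h^3\psi_j\Big(\frac{x-\bar x_j}{h^2}\Big),$$

$$g_1(x)=g_0(x)+\sum_j\Psi\Big(\frac{x-\bar x_j}{\ell h}\Big)\big(\hat g_j(x)-g_0(x)\big).$$

The cutoffs have disjoint supports. On the $j$th support, $|\hat g_j'-g_0'|\le\gamma+O(h)$, and (8) gives $|\hat g_j-g_0|\le\gamma\ell h+O(h^2)$. Therefore

$$\|g_1-g_0\|_\infty=O(h),\qquad\|g_1'-g_0'\|_\infty\le(1+\|\Psi'\|_\infty)\gamma+O(h).\tag{9}$$

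The difference $g_1-g_0$ is supported in a fixed compact subinterval of $(0,\infty)$. Choosing first $\gamma$ and then $h$ small, we obtain an admissible penalty in $\mathcal C$ that is as close to $\phi_0$ in $C^2$ as we wish. Its threshold maps and its iteration map are denoted by $\theta_1$, $\Theta_1$ and $T_1$.

On the disjoint intervals $I_j=\{x:|x-\bar x_j|<\ell h/2\}$ we have $g_1=\hat g_j$. For small $h$, the interval $I_j$ contains both $\bar x_j+h^2z_j(\Pi')$ and $[\bar x_j,\bar x_j+h^2]$. At $x=\bar x+h^2z(u,w)$, with $g_1$ applied componentwise, we then have

$$Qx-b+g_1(x)=h^3\nabla E=0,\qquad Q+\operatorname{Diag}(g_1'(x_j))=h\nabla^2E.\tag{10}$$

### 3.3. The sampling set

We index rows and columns by the multiplicative group $G=\{\pm1\}^N\times\{\pm1\}^L$, of order $n=2^{N+L}$. Its characters $\chi$ give an orthonormal basis $v_\chi=\chi/\sqrt n$ of $\mathbb R^n$. Let $\chi_0,\dots,\chi_{N-1}$ be the first $N$ coordinate functions, and put $v_j=v_{\chi_j}$. For $\Sigma\subset G$, write $\hat\Sigma(\chi)=\frac1n\sum_{\tau\in\Sigma}\chi(\tau)$.

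**Lemma 3.1.** *For small $h$ and all sufficiently large $L$, there is a set $\Sigma\subset G$ with $\hat\Sigma(1)=\kappa$, with $\hat\Sigma(\chi_i\chi_j)=hJ_{ij}$ for $i\ne j$, and with $|\hat\Sigma(\chi)|\le h$ for every other character.*

*Proof.* For $\sigma\in\{\pm1\}^N$, the number $\rho(\sigma)=\kappa+h\sum_{i<j}J_{ij}\sigma_i\sigma_j$ is a dyadic rational in $(0,1)$. Choose a uniformly random set $\Sigma_\sigma\subset\{\pm1\}^L$ of size $2^L\rho(\sigma)$, and let $\Sigma=\bigcup_\sigma\{\sigma\}\times\Sigma_\sigma$. For characters depending only on $\sigma$, the coefficients of $\Sigma$ are those of $\rho$, as required.

By Hoeffding's inequality for sampling without replacement [17], the sum of a nontrivial character of $\{\pm1\}^L$ over $\Sigma_\sigma$ exceeds $h2^L$ in absolute value with probability at most $2\exp(-h^22^{L-1})$. A union bound over fewer than $2^{N+L}$ events proves the remaining claim. □

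We now define the completion problem:

$$\Omega=\{(\tau,\tau'):\tau\tau'\in\Sigma\},\qquad M=\sum_j(Q^{-1}b)_j\,v_jv_j^T.\tag{11}$$

By (8), $Q^{-1}b=(c+g_0(c)/\kappa)\mathbf1+O(h)$. Thus $M$ is positive semidefinite of rank $N$, and $\sigma_1(M)/\sigma_N(M)=1+O(h)$. Also $|\Omega|=\kappa n^2$.

Expanding the indicator function of $\Sigma$ in characters gives

$$\mathcal P_\Omega(v_iv_j^T)=\sum_\chi\hat\Sigma(\chi)\,v_{\chi_i\chi}v_{\chi_j\chi}^T.$$

This has two consequences.

**(P1)** For bounded $x$, the matrix $\mathcal P_\Omega(\sum_jx_jv_jv_j^T)$ is diagonal in the basis $(v_\chi)$. Its eigenvalue at $v_j$ is $(Qx)_j$, and its other eigenvalues are $O(h)$.

**(P2)** For $\Delta$ in the span of the matrices $v_iv_j^T$, the spectral norm of $\mathcal P_\Omega(\Delta)-\kappa\Delta$ is $O(h)\|\Delta\|_F$.

### 3.4. The manifold of fixed points

Put

$$X(u,w)=\sum_j\big(\bar x_j+h^2z_j(u,w)\big)v_jv_j^T,\qquad S=X(\Pi'),\qquad X^*=X(\bar u/3,w^0).$$

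By (5), $u$ and $w$ are affine functions of $X(u,w)$. In particular $S$ is an embedded analytic manifold. The operator $\mathcal A=I-t\mathcal P_\Omega$ is positive definite, and we write $\langle U,V\rangle_{\mathcal A}=\langle U,\mathcal AV\rangle$.

**Theorem 3.1.** *For sufficiently small $h$, the following hold.*

1. *$T_1$ is analytic near $S$ and fixes every point of $S$. Moreover, $T_1(\mathcal P_\Omega(M))=X^*$.*
2. *At each point of $S$ we have $DT_1=\mathcal L\mathcal A$, where $\mathcal L$ is symmetric and positive semidefinite. The eigenvalues of $\mathcal L\mathcal A$ lie in $[0,1]$, and its eigenspace for $1$ is the tangent space of $S$.*
3. *On an open neighborhood $\mathcal O$ of $S$ in $\mathbb R^{n\times n}$, the limit $\pi=\lim_kT_1^k$ exists and is an analytic map into $S$. At points of $S$, its derivative is the $\mathcal A$-orthogonal projection onto the tangent space.*

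*Proof.* 1. Let $X=\sum_jx_jv_jv_j^T\in S$. By (P1) and (10), the forward step produces a symmetric matrix $Z$ with eigenvalue $\zeta_j=x_j+tg_1(x_j)$ at $v_j$. Its other eigenvalues $\zeta_\chi$ are $O(h)$, so their absolute values are strictly below the threshold $tg_0(0)$. By (4), $T_1(X)=X$.

The $\zeta_j$ are distinct and above the threshold, and $\theta_1$ is analytic near each of them. Hence $T_1$ is analytic near $X$.

The forward step fixes $\mathcal P_\Omega(M)$. This matrix has eigenvalue $b_j$ at $v_j$, and its other eigenvalues are $O(h)$. By (7) and (10),

$$x^*+tg_1(x^*)=(I-tQ)x^*+tb=b.$$

Thus $T_1(\mathcal P_\Omega(M))=X^*$.

2\. Let $\mathcal L=D\Theta_1(Z)$. Apply the divided difference formula for the derivative of a matrix function [18, Theorem V.3.3] to $\left(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right)$. It shows that $\mathcal L$ multiplies $v_\chi v_{\chi'}^T\pm v_{\chi'}v_\chi^T$ by the divided difference of $\theta_1$ at $\zeta_\chi$ and $\pm\zeta_{\chi'}$.

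Hence $\mathcal L$ is symmetric and positive semidefinite. Its range $\mathcal T$ is spanned by the matrices $v_jv_\chi^T$ and $v_\chi v_j^T$, and consists of matrices of rank at most $2N$. On $\mathcal T$ write $\mathcal L^{-1}=I+t\mathcal W$. Then $\mathcal T$ is the orthogonal sum of the following three spaces.

| Space | Eigenvectors of $\mathcal W$ spanning it | Eigenvalues |
|---|---|---|
| $\mathcal T_0$ | $v_jv_j^T$ | $g_1'(x_j)$ |
| $\mathcal T_1$ | $v_iv_j^T+v_jv_i^T$, $i\ne j$ | $\dfrac{g_1(x_i)-g_1(x_j)}{x_i-x_j}=g_0'(c)+O(h)$ |
| $\mathcal T_2$ | $v_iv_j^T-v_jv_i^T$, and $v_jv_\chi^T\pm v_\chi v_j^T$ with $\chi\notin\{\chi_0,\dots,\chi_{N-1}\}$ | $g_0(c)/c+O(h)$ |

The second row uses $g_1(x_j)=g_0(x_j)+O(h^2)$ and $|x_i-x_j|\ge\ell h$.

Consider the form $\mathcal Q(\Delta)=\langle\Delta,(\mathcal W+\mathcal P_\Omega)\Delta\rangle$ on $\mathcal T$. By (P1), it has no cross terms between $\mathcal T_0$ and $\mathcal T_1\oplus\mathcal T_2$. By (10), its matrix on $\mathcal T_0$ is $h\nabla^2E$.

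Let $\Delta=\Delta_1+\Delta_2$ with $\Delta_i\in\mathcal T_i$. Property (P2) and the rank bound give

$$\|\mathcal P_\Omega(\Delta)\|_F^2\ge\langle\mathcal P_\Omega(\Delta_1),\Delta_1+2\Delta_2\rangle=\kappa\|\Delta_1\|_F^2+O(h)\|\Delta\|_F^2.$$

Consequently

$$\mathcal Q(\Delta)\ge\gamma\|\Delta_1\|_F^2+\frac{g_0(c)}c\|\Delta_2\|_F^2-O(h)\|\Delta\|_F^2.$$

For small $h$, the form $\mathcal Q$ is therefore positive semidefinite on $\mathcal T$, and its kernel is the tangent space of $S$.

The operator $\mathcal L\mathcal A$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_{\mathcal A}$. If $\mathcal L\mathcal A\Delta=\nu\Delta$ with $\nu>0$ and $\Delta\ne0$, then $\Delta\in\mathcal T$ and

$$\|\Delta\|_{\mathcal A}^2=\nu\langle\Delta,(I+t\mathcal W)\Delta\rangle=\nu\big(\|\Delta\|_{\mathcal A}^2+t\mathcal Q(\Delta)\big).$$

Thus $\nu\le1$, with equality only for tangent vectors. Conversely, tangent vectors are fixed, by part 1.

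3\. Near a point of $S$, choose analytic coordinates $(\eta_1,\eta_2)$ that are $\mathcal A$-orthonormal at that point and in which $S=\{\eta_2=0\}$. By parts 1 and 2, on a small complex neighborhood the image $(\eta_1^+,\eta_2^+)$ under $T_1$ satisfies

$$|\eta_2^+|\le q|\eta_2|,\qquad|\eta_1^+-\eta_1|\le C|\eta_2|$$

for some $q<1$ and some $C$. On a smaller complex neighborhood the iterates therefore converge uniformly. Their limit is analytic, and on $S$ its derivative is $\lim_k(\mathcal L\mathcal A)^k$. □

## 4. CONVERGENCE ANALYSIS

We now perturb $g_1$ so that the iterates drift along $S$. The argument has three steps.

I- Near $S$, the perturbed iteration reduces to a recursion in $d+1$ variables (Lemma 4.1).

II- The corresponding differential equation can move a whole neighborhood of a given point to any componentwise smaller point (Lemma 4.2).

III- Infinitely many such moves can be joined, using arbitrarily weak perturbations (Proposition 4.1).

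From now on, vector inequalities are componentwise, and $|\cdot|$ is the largest absolute value of an entry. For $X\in\mathcal O$, let $y(X)=(y_0,\dots,y_d)$ consist of the first $d+1$ coordinates (5) of $\pi(X)$, and let

$$e(X)=\|X-\pi(X)\|_{\mathcal A}.$$

On the open convex set

$$Y=\{u(1,w):0<u<\bar u,\ w\in(1,2)^d\},$$

the $y_j$ are coordinates for $S$. For $y\in Y$, define

$$B_{ij}(y)=th^2\langle\nabla y_i,\nabla y_j\rangle_{\mathcal A},$$

where the gradients are taken on $S$ for the $\mathcal A$-metric. The matrix $B(y)$ is symmetric and positive definite, and it depends smoothly on $y$.

In the variables $z$, this metric is $h^4\,dz^T(I-tQ)\,dz$. Hence

$$B=\frac{t}{h^2(1-t\kappa)}\big(B^0+O(h)\big).$$

We fix $h$ so small that all entries of $B$ lie between two positive constants on $Y$. We also fix $L$. All later constants may depend on $h$ and $L$.

For smooth functions $f_0,\dots,f_d$ supported in $[0,1]$, put

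$$g(x)=g_1(x)+\sum_{j=0}^df_j\Big(\frac{x-\bar x_j}{h^2}\Big),\qquad f(y)=\big(f_0(y_0),\dots,f_d(y_d)\big).\tag{12}$$

Let $T$ be the iteration map for $g$.

**Lemma 4.1.** *There are $C\ge1$, $q\in(0,1)$ and $\varepsilon_*>0$ with the following property. If $|f_j|,|f_j'|\le\varepsilon_*$ for all $j$, then $g$ satisfies (3). If moreover $X\in\mathcal O$, $y=y(X)\in Y$ and $e=e(X)\le\varepsilon_*$, then $T(X)$ lies in $\mathcal O$ and has rank $N$. The values $y^+=y(T(X))$ and $e^+=e(T(X))$ satisfy*

$$y^+=y-\tilde Bf(\tilde y),\qquad e^+\le qe+C|f(y)|,\tag{13}$$

*for a vector $\tilde y$ and a matrix $\tilde B$ with*

$$|\tilde y-y|+|\tilde B-B(y)|+|y^+-y|\le C\big(e+|f(y)|\big).\tag{14}$$

The proof is in Appendix A.

**Lemma 4.2.** *Let $P>P'$ be points of $Y$, and let $W\subset Y$ be an open set containing the segment between them. There are Lipschitz functions $\bar f_i$, supported in $[P_i',\frac54P_i]$, nonnegative near $P_i'$ and positive at $P_i$, such that every solution of*

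$$\dot y=-B(y)\bar f(y),\qquad\bar f(y)=(\bar f_i(y_i))_{i=0}^d,\tag{15}$$

*that starts sufficiently close to $P$ stays in $W$, has decreasing components, and tends to $P'$.*

The proof is in Appendix B.

**Proposition 4.1.** *Let $K\subset(1,2)^d$ be compact and connected, with $w^0\in K$. There is an open neighborhood $\mathcal V$ of $X^*$ with the following property. For every $\varepsilon'>0$ one can choose the functions in (12), with $\|f_j\|_{\mathcal C}\le\varepsilon'$, so that for each $X\in\mathcal V$ the matrices $T^k(X)$, $k\ge1$, are bounded, have rank $N$, and have the set of accumulation points*

$$\{X(0,w):w\in K\}.$$

The proof is in Appendix C. We can now state the main result.

**Theorem 4.1.** *Let $\lambda>0$, $\mu>1$, $\varepsilon>0$, $d\ge1$ and $N=5d+1$. Let $\mathcal C$ be a non-quasianalytic Denjoy–Carleman class. Let $\phi_0$ be an analytic admissible penalty, for example (2) with $0<a\le\mu/\lambda$. Then there are an integer $n$, a positive semidefinite matrix $M\in\mathbb R^{n\times n}$ of rank $N$ and a sampling set $\Omega$, with*

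$$\frac{\sigma_1(M)}{\sigma_N(M)}<1+\varepsilon,\qquad\frac{N(2n-N)}{|\Omega|}<\varepsilon,\tag{16}$$

*for which the following holds. For every nonempty compact connected set $K\subset\mathbb R^d$, there are an admissible penalty $\phi\in\mathcal C$, a set $\mathcal K\subset\mathbb R^{n\times n}$ and a neighborhood $\mathcal U$ of $\mathcal P_\Omega(M)$ in $\mathbb R^{n\times n}$ such that:*

1. *$\sup_{x\ge0}|\phi^{(k)}(x)-\phi_0^{(k)}(x)|<\varepsilon$ for $k=0,1,2$;*
2. *an affine map sends $\mathcal K$ homeomorphically onto $K$;*
3. *for every $X_0\in\mathcal U$ and every rank bound $r\ge N$, the FBMC iterates are uniquely defined and bounded, and $\omega(X_0)=\mathcal K$.*

*In particular, taking $d=1$ and $K=[0,1]$ gives nonconvergent iterates for a matrix of rank six.*

*Proof.* Take the problem (11), with $\gamma$ and $h$ small and $L$ large. Then (16) holds. By (9), the intermediate penalty satisfies assertion 1 with $\varepsilon/2$ in place of $\varepsilon$.

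After a translation and a dilation, we may assume that $w^0\in K\subset(1,2)^d$. Apply Proposition 4.1, and set

$$\phi(x)=\lambda^{-1}\int_0^xg,\qquad\mathcal K=\{X(0,w):w\in K\}.$$

For small $\varepsilon'$, the penalty $\phi\in\mathcal C$ is admissible and satisfies assertion 1. Assertion 2 follows from $w_i=(p_i^+-p_i^-)/2$.

As $\varepsilon'\to0$, the matrix $T(\mathcal P_\Omega(M))=\sum_j\theta(b_j)v_jv_j^T$ tends to $T_1(\mathcal P_\Omega(M))=X^*$. Since $\mathcal V$ does not depend on $\varepsilon'$, we may assume that this matrix lies in $\mathcal V$. By continuity, $T$ maps a neighborhood $\mathcal U$ of $\mathcal P_\Omega(M)$ into $\mathcal V$. If $\mathcal U$ is small, the images have rank $N$, because exactly $N$ singular values of $\mathcal P_\Omega(M)$ are above the threshold and the others are strictly below it.

Thus all matrices $T^k(X_0)$, $k\ge1$, have rank $N$. They are therefore the FBMC iterates for every $r\ge N$, and assertion 3 follows from Proposition 4.1. □

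The second ratio in (16) is the degree of freedom ratio used in [1]. For small $\varepsilon$, these problems are *Easy* in the classification of that paper. When $\phi_0$ is the logarithm, $F$ is also coercive.

**Theorem 4.2.** *Fix $\lambda>0$ and $\mu>1$. For a Denjoy–Carleman class $\mathcal C$ as in Section 2.1, the following are equivalent.*

1. *For every admissible $\phi\in\mathcal C$, every completion problem and every rank bound, all bounded FBMC sequences converge.*
2. *$\mathcal C$ is quasianalytic.*

*Proof.* Theorem 4.1 shows that 1 implies 2. For the converse we use three known results.

- The restrictions to compact intervals of the functions in a quasianalytic class are definable in an o-minimal structure [8].
- A proper lower semicontinuous definable function has the KL property [7].
- Consider a proper lower semicontinuous KL function that is bounded below. Suppose it is the sum of a term with 1-Lipschitz gradient and a term that is continuous on its domain. Then every bounded FB sequence with constant step $t<1$ converges [6, Theorem 5.1].

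Singular values are semialgebraic functions, and $\mathcal M_r$ is a closed semialgebraic set. Hence $F$, extended by $+\infty$ outside $\mathcal M_r$, is definable on every ball. The KL property is local, so the third result applies. □

The construction also gives an example for iterative thresholding of vectors.

**Corollary 4.1.** *Let $\lambda,\mu,\varepsilon,\mathcal C,\phi_0$ be as in Theorem 4.1. There are an admissible $\phi\in\mathcal C$ within $\varepsilon$ of $\phi_0$ in $C^2$, a vector $b\in\mathbb R^6$, and a matrix $0\prec Q\prec I$ of condition number less than $1+\varepsilon$, such that FB splitting with step $1/\mu$ for*

$$\tfrac12x^TQx-b^Tx+\lambda\sum_j\phi(|x_j|)$$

*produces bounded nonconvergent sequences from a nonempty open set of starting points.*

*Proof.* Take $d=1$, let $K$ be a nondegenerate interval, and apply Proposition 4.1 to the matrices $\sum_jx_jv_jv_j^T$ in $\mathcal V$. By (P1), their iterates keep this form and obey $x^+=\theta(x-t(Qx-b))$. This is the stated iteration. □

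## 5. CONCLUSIONS

The convergence theorem of [1] extends from the logarithm to admissible penalties in every quasianalytic Denjoy–Carleman class, provided the iterates are bounded. It fails in every other Denjoy–Carleman class. A strictly convex backward step, a well-conditioned matrix and $C^2$-closeness to the logarithm do not restore it, and neither does a small random perturbation of the starting matrix. For smooth penalties, the limit set of a bounded sequence is a nonempty compact connected subset of a Euclidean space, and every such set occurs up to homeomorphism.

These are worst-case statements. Our limit sets have small diameter, and we do not claim that nonconvergence survives a perturbation of the data. We also leave open whether the penalty can be taken close to the logarithm in $C^k$ for $k\ge3$.

## A. PROOF OF LEMMA 4.1

For small $\varepsilon_*$, condition (3) holds because $g-g_1$ is $C^1$-small and is supported in a fixed compact subset of $(0,\infty)$.

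Since $y\in Y$, the point $\bar X=\pi(X)$ lies in the compact set $X(\Pi)$. All estimates below are uniform on this set. By Theorem 3.1, the eigenvalues of $\mathcal L\mathcal A$ other than $1$ are bounded there by some $q_0<1$.

From $\pi(X)=\pi(\bar X)$ we obtain $D\pi(\bar X)(X-\bar X)=O(e^2)$. Since $\pi\circ T_1=\pi$, it follows that

$$e(T_1(X))=\|T_1(X)-\bar X\|_{\mathcal A}\le q_0e+O(e^2).\tag{17}$$

The forward step at $X$ has $N$ singular values $\zeta_j$ above the threshold. Let $U_j$ be the corresponding products of left and right singular vectors. Then $U_j=v_jv_j^T+O(e)$, and $\zeta_j$ is within $O(e)$ of its value at $\bar X$. The remaining singular values are below the threshold, which is the same for $g$ and $g_1$. Thus $T(X)=\sum_jx_j^+U_j$ has rank $N$, and (4) gives

$$x_j^+=\theta_1\big(\zeta_j-t(g-g_1)(x_j^+)\big).$$

For small $\varepsilon_*$ we have $x_j^+\in I_j$ and $T(X)\in\mathcal O$.

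Put $\tilde y_j=(x_j^+-\bar x_j)/h^2$ for $j\le d$. Then $(g-g_1)(x_j^+)$ equals $f_j(\tilde y_j)$ for $j\le d$ and vanishes for $j>d$. With $\varrho=e+|f(\tilde y)|$, the mean value theorem gives $\tilde y=y+O(\varrho)$ and

$$T(X)-T_1(X)=-t\sum_{j=0}^df_j(\tilde y_j)\big(\mathcal L(v_jv_j^T)+O(\varrho)\big).\tag{18}$$

Every tangent vector $\Delta$ at $\bar X$ satisfies

$$\langle\Delta,\mathcal L(v_jv_j^T)\rangle_{\mathcal A}=\langle\mathcal L\mathcal A\Delta,v_jv_j^T\rangle=\langle\Delta,v_jv_j^T\rangle=h^2\,dy_j(\Delta).$$

Hence $D\pi(\bar X)\mathcal L(v_jv_j^T)=h^2\nabla y_j$. Apply the analytic map $y(\cdot)$ to $T(X)$ and $T_1(X)$, and use (18) and $y(T_1(X))=y$. This gives

$$y^+=y-\tilde Bf(\tilde y),\qquad\tilde B=B(y)+O(\varrho).$$

The function $e(\cdot)$ is locally Lipschitz, so (17) and (18) also give $e^+\le q_0e+O(e^2)+O(|f(\tilde y)|)$.

Finally, $|f(\tilde y)|\le|f(y)|+O(\varepsilon_*)\varrho$. For small $\varepsilon_*$, this implies $|f(\tilde y)|\le2|f(y)|+O(\varepsilon_*)e$. Substitution yields (13) and (14), with $q=(1+q_0)/2$. □

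## B. PROOF OF LEMMA 4.2

*An attracting cone at $P'$.* Put $B_*=B(P')$ and $\alpha=B_*\mathbf1>0$. For an integer $k\ge2$ to be chosen, first consider

$$\bar f_i(y_i)=\big((y_i-P_i')_+/\alpha_i\big)^k.\tag{19}$$

Write $y=P'+\tau(\alpha+\eta)$, with $\tau>0$, $\mathbf1^T\eta=0$ and $\eta$ small. Put

$$V_i=(1+\eta_i/\alpha_i)^k,\qquad\beta=\mathbf1^TB(y)V/\mathbf1^T\alpha.$$

Equation (15) becomes

$$\dot\tau=-\beta\tau^k,\qquad\dot\eta=\tau^{k-1}\big(\beta(\alpha+\eta)-B(y)V\big).$$

Since $\eta^TB_*^{-1}\alpha=0$, the derivative of $\frac12\eta^TB_*^{-1}\eta$ equals $\tau^{k-1}$ times

$$\beta\,\eta^TB_*^{-1}\eta-\eta^TB_*^{-1}B(y)V.\tag{20}$$

At $\tau=0$, expression (20) is

$$\eta^TB_*^{-1}\eta-k\sum_i\eta_i^2/\alpha_i+O(|\eta|^3).$$

Fix $k$ so that the quadratic part is negative definite. Then (20) is negative on a sufficiently small ellipsoid $\eta^TB_*^{-1}\eta=\varrho^2$. By continuity, it remains negative there for $0\le\tau\le\tau_0$.

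For all small $\tau_0$, the open truncated cone

$$\{0<\tau<\tau_0,\ \eta^TB_*^{-1}\eta<\varrho^2\}$$

is therefore forward invariant and contained in $W\cap\{y>P'\}$. In it, every component of $\dot y$ is negative. Also $\tau\to0$, because $\beta$ is bounded below by a positive constant.

*Connecting $P$ to the cone.* Take a solution $\bar y(s)$, $s\ge1$, in the cone. Choose it with $\bar y(1)$ so close to $P'$ that $\bar y(1)<P$ and the segment from $P$ to $\bar y(1)$ lies in $W$.

Traverse this segment for $0\le s\le1$. Modify the velocity near both ends, and correct it slightly in the middle to preserve the endpoints. Since the open negative orthant is convex, this can be done so as to give a smooth curve $\bar y:[0,\infty)\to W$ with

$$\bar y(0)=P,\qquad\dot{\bar y}(0)=-B(P)\mathbf1,\qquad\dot{\bar y}(s)<0\ \text{ for all }s.$$

Each $\bar y_i$ is a diffeomorphism onto $(P_i',P_i]$. We may thus redefine $\bar f_i$ on that interval by

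$$\bar f_i(\bar y_i(s))=-\big(B(\bar y(s))^{-1}\dot{\bar y}(s)\big)_i.$$

This agrees with (19) on $(P_i',\bar y_i(1)]$, and $\bar f_i(P_i)=1$. Extend it to a Lipschitz function supported in $[P_i',\frac54P_i]$.

The curve $\bar y$ solves (15). It eventually enters a smaller truncated cone on which (19) is still valid. By continuous dependence, every solution starting near $P$ follows $\bar y$ into this open cone. On the way it stays in $W$, and its velocity has negative components. □

## C. PROOF OF PROPOSITION 4.1

*The route.* Since $K$ is compact and connected, for each $\nu>0$ there is a finite chain in $K$ that begins and ends at $w^0$, has steps smaller than $\nu$, and contains a $\nu$-net of $K$. Concatenate such chains as $\nu\to0$. This gives a sequence $w^j\in K$ with $|w^j-w^{j-1}|\to0$ whose set of accumulation points is $K$.

Put $P^j=3^{-j-1}\bar u\,(1,w^j)$. Then $P^{j-1}\ge\frac32P^j$ and $P^0=y(X^*)$. For $j\ge1$, the segment from $P^{j-1}$ to $P^j$ lies in the open set

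$$W^j=\big\{u(1,w)\in Y:\ u<3^{1-j}\bar u,\ \ |w-w^j|<|w^j-w^{j-1}|+1/j\big\}.$$

Let $\bar f^j$ be given by Lemma 4.2 for $P^{j-1}$, $P^j$ and $W^j$. Put $\bar f^0=0$.

*The tolerances.* After decreasing $\varepsilon_*$, all matrices within $\varepsilon_*$ of some $B(y)$, $y\in Y$, have entries between two positive constants. Let $\Gamma\ge1$ be the ratio of these constants.

Choose $\rho_j\le\varepsilon_*$, decreasing to zero, so that the following hold on the cube $|y-P^j|\le3\rho_j$.

- Solutions of (15) for $\bar f^{j+1}$ that start in the cube satisfy the conclusion of Lemma 4.2. In particular, the cube lies in $W^{j+1}$.
- We have $\bar f^j\ge0$ and $\bar f^{j+1}>0$.
- We have $y>\frac43P^{j+1}$, and also $y<P^{j-1}$ if $j\ge1$.

Set

$$\varepsilon_j=\frac{\rho_j}{2\Gamma+2},\qquad\eta_j=\frac{\varepsilon_j}{4C},\qquad\mathcal V=\{X\in\mathcal O:|y(X)-P^0|<\varepsilon_0,\ e(X)<\eta_0\}.$$

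*The perturbation.* Numbers $\nu_j\in(0,1]$ will be specified in the second phase below. They depend only on the objects already chosen.

Convolve each component of $\bar f^j$ with a kernel from Lemma 2.1 of sufficiently small support. This gives functions $f^j_i$ of finite $\mathcal C$-norm, supported in $[P_i^j,\frac43P_i^{j-1}]\subset[0,1]$, such that

$$\|f^{j+1}-\bar f^{j+1}\|_\infty\le\nu_j/2,\qquad f^j\ge0\ \text{ and }\ f^{j+1}>0\ \text{ on }\{|y-P^j|\le2\rho_j\}.$$

Put $f=\sum_{l\ge1}\delta_lf^l$ and $\delta_0=0$. Choose the numbers $\delta_l>0$ successively, so small that $\|f_i\|_{\mathcal C}\le\varepsilon'$, that Lemma 4.1 applies, and that for all $j\ge0$

$$\sum_{l\ge j}\delta_l\|f^l\|_\infty\le\frac{(1-q)\eta_j}C,\qquad\delta_{j+1}\le\nu_j,\qquad\sum_{l>j+1}\delta_l\|f^l\|_\infty\le\frac{\nu_j\delta_{j+1}}2.\tag{21}$$

If $y\in Y$ and $y\le P^j+\rho_j\mathbf1$, then $f^l(y)=0$ for $l<j$. If also $e\le\eta_j$, then (13), (14) and (21) give

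$$e^+\le\eta_j,\qquad|\tilde y-y|+|\tilde B-B(y)|+|y^+-y|\le\varepsilon_j/2.\tag{22}$$

**Claim.** *Suppose an iterate satisfies $|y-P^j|\le\varepsilon_j$ and $e\le\eta_j$. Then a later iterate satisfies $|y-P^{j+1}|\le\varepsilon_{j+1}$ and $e\le\eta_{j+1}$. In between, $y\in W^{j+1}$ and $e\le\eta_j$.*

*First phase: leaving the support of $f^j$.* While $|y-P^j|\le\rho_j$, estimate (22) applies and $|\tilde y-P^j|\le2\rho_j$. Hence

$$f(\tilde y)=\delta_jf^j(\tilde y)+\delta_{j+1}f^{j+1}(\tilde y)$$

has all components bounded below by a positive constant. By (13), every component of $y$ decreases by at least a fixed amount at each step, and any two decrements have ratio at most $\Gamma$.

Until $y\le P^j-\varepsilon_j\mathbf1$, some component has decreased by less than $2\varepsilon_j$ in total. All components have then decreased by less than $2\Gamma\varepsilon_j$. One more step has size at most $\varepsilon_j/2$, so it does not leave the cube $|y-P^j|\le\rho_j$. The sequence therefore reaches the compact set

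$$R^j=\{y:P^j-\rho_j\mathbf1\le y\le P^j-\varepsilon_j\mathbf1\}$$

after finitely many steps, with $e\le\eta_j$.

*Second phase: following the differential equation.* The solutions of (15) for $\bar f^{j+1}$ that start in $R^j$ decrease to $P^{j+1}$. By Dini's theorem, there is $s_j\ge1$ such that all of them are within $\varepsilon_{j+1}/2$ of $P^{j+1}$ for $s\ge s_j$. Their arcs for $0\le s\le s_j+1$ fill a compact subset of $W^{j+1}\cap\{y\le P^j-\varepsilon_j\mathbf1\}$. Choose $0<\tau_j\le\varepsilon_{j+1}/2$ so that the closed $\tau_j$-neighborhood of this compact set lies in $W^{j+1}$.

Count the steps from the arrival in $R^j$, write $y^{(k)}$ and $e^{(k)}$ for the successive values, and put $\delta=\delta_{j+1}$. As long as $y^{(k)}$ lies in the above neighborhood, (22) gives $y^{(k)},\tilde y^{(k)}\le P^j$. All $f^l$ with $l\le j$ vanish at such points. By (21), $f$ differs there from $\delta\bar f^{j+1}$ by at most $\delta\nu_j$. Lemma 4.1 and $\delta\le\nu_j$ now give

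$$e^{(k)}\le q^k\eta_j+O(\delta),\qquad y^{(k+1)}=y^{(k)}-\delta B(y^{(k)})\bar f^{j+1}(y^{(k)})+\delta\,O(\nu_j+q^k).$$

The constants depend on $j$ and on $\bar f^{j+1}$, but not on the numbers $\nu_l,\delta_l$ or on the smoothing kernels.

This is Euler's method for a locally Lipschitz vector field. Over $k_*=\lceil s_j/\delta\rceil$ steps, the additional errors sum to $O(\nu_j)$. By the discrete Gronwall inequality, $y^{(k)}$ stays within $O(\nu_j)$ of the exact solution at time $k\delta$, up to step $k_*$ or the first exit from the neighborhood.

We specify $\nu_j$ by two requirements. This error must be smaller than $\tau_j$, and the bound $q^{s_j/\nu_j}\eta_j+O(\nu_j)$ for $e^{(k_*)}$ must be at most $\eta_{j+1}$. Then no exit occurs, and the Claim holds at step $k_*$.

*The limit set.* For a starting point in $\mathcal V$, apply the Claim successively for $j=0,1,\dots$. Lemma 4.1 applies at every step, so all subsequent iterates $X_k$ have rank $N$.

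Write $\pi(X_k)=X(u^{(k)},w^{(k)})$. During stage $j$ we have $e(X_k)\le\eta_j$ and $y(X_k)\in W^{j+1}$. Hence $X_k-\pi(X_k)\to0$ and $u^{(k)}\to0$, and the sequences $(w^{(k)})$ and $(w^j)$ have the same accumulation points. The iterates are therefore bounded, and their set of accumulation points is $\{X(0,w):w\in K\}$. □
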